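# Asymptotically Optimal Depth–Query Trade-offs for Opinion Estimation in the Friedkin–Johnsen Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The Friedkin–Johnsen (FJ) model describes how the opinions that people express in a social network arise from their innate opinions. Neumann, Dong and Peng (WWW'24) showed that expressed opinions, polarization and disagreement can be estimated in sublinear time from an oracle for the innate opinions. However, their algorithms follow long random walks, whose steps must be made one after another. In this paper, we determine how far from its starting nodes *any* estimator has to travel. On graphs of maximum degree $d$ and unbounded size $n$, estimating polarization or disagreement up to $\pm\epsilon n$ with $\epsilon^{-q}$ node samples and opinion queries requires depth
$$\tfrac12\, d\ln(1/\epsilon)\cdot\max_{0\le x\le1}\,x\sin\frac{\pi(1-x)}{2q},$$
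and this depth suffices. This holds as $d\to\infty$ and $\epsilon\to0$, for $2\le q=o(\sqrt d)$, up to factors $1+o(1)$ in the depth and in $q$. We also obtain the corresponding curve for the opinion of a typical node. The lower bounds apply to adaptive algorithms that know the graph. With a weaker constant, we prove the bound for the measures on unknown graphs whose size is polynomial in $d$, $\ln(1/\epsilon)$ and the number of queries.

## 1 Introduction

Polarization and disagreement in online social networks are often studied through opinion formation models, among which the Friedkin–Johnsen (FJ) model [9] is a standard choice.

More formally, let $G=(V,E,w)$ be an undirected graph with $n$ nodes and Laplacian $L$. Given *innate opinions* $s\in[0,1]^n$, the equilibrium *expressed opinions* are $z^*=(I+L)^{-1}s$, with average $\bar z$. We consider five *measures*:

- the polarization $\mathcal P=\sum_u(z^*_u-\bar z)^2$,
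- the disagreement $\mathcal D=\sum_{(u,v)\in E}w_{uv}(z_u^*-z_v^*)^2$,
- the internal conflict $\mathcal I=\sum_u(s_u-z_u^*)^2$,
- the controversy $\mathcal C=\sum_u(z_u^*)^2$,
- the disagreement-controversy $\mathcal{DC}=\mathcal D+\mathcal C$.

Neumann, Dong and Peng [16] estimate these quantities using uniform node samples, degree queries, neighbor queries and an opinion oracle. Given an oracle for $z^*$, their algorithms look only at sampled nodes and their neighbors. Given an oracle for $s$, they run random walks of length $O(\kappa\log(n\kappa d/\epsilon))$. Here $d$ is the maximum weighted degree and $\kappa$ is a condition number, which is $\Theta(d)$ on regular graphs. They also show that in $d$-regular graphs each $z_u^*$ is determined up to $\pm\epsilon$ by a neighborhood whose size does not depend on $n$. Feng, Li and Peng [8] later showed that $O(\epsilon^{-2})$ walks of length $O(d\log(1/\epsilon))$ suffice for one opinion.

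Different walks can run in parallel, but each step of a walk has to wait for the previous one. A crawler therefore pays for the length of the walks in sequential requests, however many machines it has.

**Our contributions.** We ask how much the walks and neighborhoods of [16] can be shortened, and at what price.

We work in the model of [16] with an oracle for $s$, and we also allow asking for the $i$-th neighbor of a node. An algorithm queries only nodes that it has been handed. The input node, if there is one, and all uniform samples have depth $0$. A node returned by a neighbor query at depth $j$ has depth $j+1$. An algorithm has *depth* $R$ if it never exceeds depth $R$. In particular, an algorithm with $R$ rounds of neighbor queries has depth $R$. It has *budget* $Q$ if it takes at most $Q$ uniform samples and reads at most $Q$ opinions.

We study three tasks.

- *Every opinion:* for any given $u$, return $z_u^*\pm\epsilon$ with probability $2/3$.
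- *A typical opinion:* given $u$, return $\tilde z_u$, where $\frac1n\sum_u\mathbf E[(\tilde z_u-z_u^*)^2]\le\epsilon^2$.
- *A measure:* return it up to $\pm\epsilon n$ with probability $2/3$.

Our results are summarized in Table 1, where $\ell=\ln(1/\epsilon)$ and
$$\Phi(\beta)=\max_{0\le x\le1}\;x\sin\frac{\pi(1-x)}{2\beta}\qquad(\beta\ge1).$$

**Table 1.** The depth that is necessary and sufficient with budget $\epsilon^{-q}$, in the worst case over graphs of any size with maximum weighted degree $d$. The entries hold as $d\to\infty$ and $\epsilon\to0$ with $2\le q=o(\sqrt d)$, up to factors $1+o(1)$ in the depth and in $q$.

| Task | Optimal depth | $q=2$ | $q\to\infty$ |
|---|---|---|---|
| Every opinion | $d\ell$ | $d\ell$ | $d\ell$ |
| A typical opinion | $\Phi(q/2)\,d\ell$ | $\approx0.357\,d\ell$ | $\frac{\pi}{4q}\,d\ell$ |
| Each of $\mathcal P,\mathcal D,\mathcal I,\mathcal C,\mathcal{DC}$ | $\frac12\Phi(q)\,d\ell$ | $\approx0.096\,d\ell$ | $\frac{\pi}{16q}\,d\ell$ |

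The first row is elementary. The other two are our main results (Theorems 1 and 7). For the measures, they have three consequences.

1. The walks can be made about ten times shorter than $d\ell$ while their number stays $\epsilon^{-2-o(1)}$. Any further constant-factor saving raises the exponent.
2. At depth $R$ with $\sqrt d\,\ell\ll R\ll d\ell$, the optimal budget is $\exp\big((\frac{\pi}{16}+o(1))\,d\ell^2/R\big)$.
3. For a small fixed $\epsilon$, algorithms with $\operatorname{poly}(d)$ queries need depth $\Theta(d/\log d)$. Given an oracle for $z^*$, depth $1$ and $O(d)$ queries suffice on unweighted graphs [16]. Thus the two oracles of [16] differ sharply in parallel cost.

The graphs that give the exact constants are very large. Theorem 6 shows that, for the measures, depth $\Omega(d\ell^2/\log Q)$ is already necessary on graphs with $O(d^{3/2}\ell Q^2)$ nodes, where $Q$ now counts all queries.

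We make two main technical contributions. (1) We construct two Gaussian fields on one fixed graph whose correlations almost agree at short distances but differ at long ones. We show that no adaptive reader of shallow trees can tell them apart, with no loss in the exponent. (2) We give matching algorithms that combine short walks with signed weights.

### 1.1 Related Work

Xu, Bao and Zhang [22] compute the measures in near-linear time, and Sun et al. [21] estimate them by sampling. The algorithms of [16] build on the sublinear-time solver of Andoni, Krauthgamer and Pogrow [2]. For recent query bounds on the related PageRank problem, see [6].

The closest lower bound is due to Feng, Li and Peng [8]: estimating one opinion with constant error takes $\Omega(d)$ queries on weighted graphs. It does not say how many of these queries must be sequential. With no limit on the budget, Chebyshev approximation [20] gives depth $O(\sqrt d\,\ell)$ for typical opinions and for the measures. We are not aware of an earlier trade-off between depth and budget for these tasks. Rounds of adaptivity have been studied in property testing [5]. Long walks can be stitched together in few rounds when the whole graph is stored [14].

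Our analysis involves extrapolating a Laplace transform from noisy values on $[0,T]$ to a point $t>T$. Brown and Grabovsky [4] showed that this problem has error exponent $\frac2\pi\arcsin(T/t)$, and this exponent is the origin of $\Phi$. We need signs, derivatives and uniform bounds, so we use explicit rational products and contour integrals in the style of Newman [17]. Extrapolation by a logarithmic factor, with matching lower bounds, is known from the unseen species problem [18, 19]. Exponential lower bounds are also known for the different problem of estimating a graph's spectrum [13, 15].

We borrow several further tools. These are $\mathbb Z_2$-covers and their wall metric [3], the link between radial kernels on trees and Hankel matrices [12], lazily exposed random graphs [11], iterative refinement of random-walk estimates [1], and multilevel sampling [10].

### 1.2 Notation

Let $\bar s$ be the average innate opinion and let $Z_j=\frac1n s^\intercal(I+L)^{-j}s$. The following identities are standard:
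$$\tfrac{\mathcal{DC}}n=Z_1,\quad \tfrac{\mathcal C}n=Z_2,\quad \tfrac{\mathcal P}n=Z_2-\bar s^2,\quad \tfrac{\mathcal D}n=Z_1-Z_2,\quad \tfrac{\mathcal I}n=Z_0-2Z_1+Z_2.\tag{1}$$
The *continuous-time walk* crosses each edge $(u,v)$ at rate $w_{uv}$. Its transition matrix is $e^{-tL}$, and
$$(I+L)^{-j}=\int_0^\infty t^{j-1}e^{-t}e^{-tL}\,dt\qquad(j=1,2).\tag{2}$$
The function $\beta\Phi(\beta)$ is nondecreasing, lies in $[1/3,\pi/8]$ and tends to $\pi/8$ (Lemma 11).

## 2 Lower Bounds Given an Oracle for Innate Opinions

In this section, we prove our main lower bound.

**Theorem 1.** *For every $\gamma\in(0,1)$ there is a $C$ such that the following holds for all integers $d\ge C$, all $\epsilon\le1/C$ and all $q\ge2$. Suppose that on all simple unweighted $d$-regular graphs an algorithm*

*(a) estimates a typical opinion with depth $R\le(1-\gamma)\Phi(q/2)\,d\ell$, or*

*(b) estimates one of the five measures with depth $R\le(1-\gamma)\frac12\Phi(q)\,d\ell$.*

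*Then its budget exceeds $\epsilon^{-(1-\gamma)q}$, even if it knows the graph.*

In the proof, $\gamma$ is fixed and $o(\cdot)$ refers to $C\to\infty$, uniformly in $q$. We start with two lemmas, whose proofs are in the appendix. The first supplies the correlations and the second supplies the graph.

**Lemma 2.** *Let $\beta\ge1$ and $\ell'=(1-\gamma/2)\ell$. There are numbers $T\in[(1-\gamma)\Phi(\beta)\ell,\ \pi\ell'/8]$ and $t^*\in[\ell'/2,\ell']$, and Laplace transforms $F^+,F^-$ of probability measures on $[0,\infty)$, such that $F=F^+-F^-$ satisfies, uniformly in $\beta$:*

1. *$|F|,|F'|,|F''|\le\eta$ on $[0,T]$, where $\eta=\epsilon^{(1-o(1))\beta}$;*
2. *$0\le F(t)\le\exp(-\ell'^2/(5t))$ for $t\ge T$;*
3. *$F(t)\ge\exp(t^*-\ell'-o(\ell))$ for $t\in[t^*,t^*+1]$.*

**Lemma 3.** *Let $d\ge3$ and $\Gamma\ge4d/\epsilon$ be integers. There are a finite simple $d$-regular graph $G_0$ of girth greater than $\Gamma$ and an integer-valued function $\delta(u,v)\ge0$ on its pairs of nodes with the following properties.*

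1. *$\delta(u,v)=\operatorname{dist}(u,v)$ whenever $\operatorname{dist}(u,v)\le\Gamma$.*
2. *The matrix $(e^{-x\delta(u,v)})_{u,v}$ is positive semidefinite for every $x\ge0$.*
3. *Let $j\in\{1,2\}$ and draw $v$ from row $u$ of $(I+L)^{-j}$. The law of $\delta(u,v)$ is within $\epsilon$ in $1$-norm of a distribution $p^{(j)}$ that depends only on $d$, and*
$$p^{(1)}_k\ge\frac{e^{-k/(d-2)}}{d+1},\qquad p^{(2)}_k\ge\frac{k}{d+1}\,p^{(1)}_k .$$

**The hard instances.** Let $G$ consist of $M$ disjoint copies of $G_0$, where $M$ is sufficiently large. Independently in each copy, let $g^+$, $g^-$ and $\xi$ be independent centered Gaussian vectors. The vector $g^\pm$ has covariances $F^\pm(\delta(u,v)/d)$, which is possible by Lemma 3(2), and $\xi$ has identity covariance. All coordinates have variance $1$. The innate opinions will be
$$s_v=\tfrac12(1+\sin X_v),$$
where $X$ is a sum of some of these vectors.

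Set $k_0=d\max\{T,4\}$. The signal that lies out of the algorithm's reach is
$$\Delta:=\sum_{k>k_0}p_k^{(1)}F(k/d)\ \ge\ \frac d{d+1}\exp\Big(-\frac{d(t^*+1)}{d-2}+t^*-\ell'-o(\ell)\Big)=\epsilon^{1-\gamma/2+o(1)}.$$
Here we used that all terms are nonnegative, and we kept $d$ terms with $k/d\in[t^*,t^*+1]$. For $k\le k_0$, Lemma 2 gives $|F(k/d)|\le\max\{\eta,e^{-\ell'^2/20}\}\le\epsilon^{1-o(1)}$. Hence
$$\epsilon=o(\Delta)\qquad\text{and}\qquad\max_{k\le k_0}|F(k/d)|=o(\Delta).\tag{3}$$

### 2.1 Estimating Expressed Opinions $z_u^*$

*Proof of Theorem 1(a).* Take $\beta=q/2$, so that $R\le dT$, and let $X=g^++g^-+\xi$. Suppose that the budget is $Q\le\epsilon^{-(1-\gamma)q}$. Then $Q\eta^2\le1$.

*Step 1: Fixing the algorithm.* By averaging, some node $u$ has mean squared error at most $\epsilon^2$ over $X$ and the algorithm's randomness. Draw the $Q$ uniform samples in advance. If $M\ge2Q$, they all miss the copy of $u$ with probability at least $1/2$. We can therefore fix such samples, the coins and the opinions in all other copies so that $W=z_u^*-\tilde z_u$ satisfies $\mathbf E[W^2]\le2\epsilon^2$.

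From now on, all nodes are in the copy of $u$. The algorithm deterministically and adaptively reads a set $S$ of at most $Q$ of them, all within distance $R$ of $u$.

*Step 2: A correlation identity.* We argue as in the proof of the van Trees inequality. Let $Y=g_u^+-g_u^-$ and $\varphi_v=\mathbf E[YX_v]=F(\delta(u,v)/d)$. The centered Gaussian variable $Y-\sum_v\varphi_v\xi_v$ is uncorrelated with every coordinate of $X$. It is thus independent of $X$, and hence of $W$. Therefore
$$\sum_v\varphi_v\,\mathbf E\big[\xi_vW\,\mathbb 1_{v\notin S}\big]=\mathbf E\Big[W\Big(Y-\sum_{v\in S}\varphi_v\xi_v\Big)\Big].\tag{4}$$

*Step 3: Comparing the two sides.* Given $g^\pm$, each newly read node has a fresh value $\xi_v$, and $|\varphi_v|\le\eta$ on $S$. So $\sum_{v\in S}\varphi_v\xi_v$ is a sum of martingale differences with second moment at most $Q\eta^2\le1$. By Cauchy–Schwarz, the right side of (4) is at most $\sqrt2\epsilon(\sqrt2+1)<4\epsilon$.

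The event $v\notin S$ does not depend on $\xi_v$, and neither does $\tilde z_u$ on this event. With $\omega_v=((I+L)^{-1})_{uv}$, Gaussian integration by parts gives
$$\mathbf E\big[\xi_vW\,\mathbb 1_{v\notin S}\big]=\tfrac12\,\omega_v\,\mathbf E\big[\cos(X_v)\,\mathbb 1_{v\notin S}\big].$$
Nodes with $\delta(u,v)>k_0$ are never in $S$, and $\mathbf E[\cos X_v]=e^{-3/2}$. By Lemma 3(3) and $|F|\le1$, they contribute at least $\frac12e^{-3/2}(\Delta-\epsilon)$ to the left side of (4). By (3), the other nodes contribute $o(\Delta)$ in absolute value. Thus $\Delta=O(\epsilon)$, contradicting (3). ∎

For comparison, a worst-case node allows no trade-off.

**Proposition 4.** *Let $d\ge3$. Estimating every opinion on simple $d$-regular graphs with a budget independent of $n$ requires depth at least $(d-2)\ln\frac1{12\epsilon}-1$. Depth $\lceil(d+1)\ln\frac2\epsilon\rceil$ and budget $O(\epsilon^{-2})$ suffice on all graphs of maximum weighted degree at most $d$.*

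*Proof.* Suppose that the depth $R$ is smaller than claimed, and fix a node $u$ of $G$. Compare $s=0$ with the indicator of the nodes $v$ in the copy of $u$ with $\delta(u,v)>R$. By Lemma 3, the two values of $z_u^*$ differ by at least $\frac14e^{-(R+1)/(d-2)}-\epsilon>2\epsilon$. The algorithm sees a difference with probability at most $Q/M$.

The upper bound is the usual estimator, as in [8]. The value $z_u^*$ is the expected innate opinion at the end of a walk that stops with probability at least $1/(d+1)$ in each step. Truncating this walk at the stated depth causes bias at most $\epsilon/2$. ∎

### 2.2 Estimating Measures

For the measures, we must compare two different covariance matrices under adaptive queries. The following lemma, proved in the appendix, reduces this to adding a small independent perturbation to each of them.

**Lemma 5.** *Suppose that $|F|,|F'|,|F''|\le\eta$ on $[0,T]$ and $2R\le dT$. On any rooted tree of depth at most $R$, the matrix $(F(\operatorname{dist}(u,v)/d))_{u,v}$ is a difference of two positive semidefinite matrices whose diagonal entries are at most $(1+T)^2\eta$.*

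*Proof of Theorem 1(b).* Take $\beta=q$, so that $2R\le dT$. We compare the two cases $X=g^++\xi$ and $X=g^-+\xi$.

*Step 1: The measures differ.* Each $s_u$ has the same law in both cases. For distinct nodes of one copy with $\delta(u,v)=k$,
$$\mathbf E[s_us_v]=\tfrac14+\tfrac14e^{-2}\sinh F^\pm(k/d).$$
By the mean value theorem, the two cases differ by $c_kF(k/d)$ with $c_k\in[e^{-2}/4,e^{-2}/2]$. This also holds for $u=v$, since $F(0)=0$.

As $M\to\infty$, we have $\bar s\to1/2$, and each measure divided by $n$ converges in probability to a constant. By (1) and Lemma 3(3), the two limits differ by
$$\sum_ka_kc_kF(k/d)\pm O(\epsilon),$$
where $a$ is one of $p^{(1)}$, $p^{(2)}$, $p^{(1)}-p^{(2)}$ and $p^{(2)}-2p^{(1)}$. For $k>k_0\ge4d$ we have $p^{(2)}_k\ge3p^{(1)}_k$. In this range, $a_k$ therefore has constant sign and $|a_k|\ge p_k^{(1)}$. By (3), the limits differ by $\Omega(\Delta)>3\epsilon$. For large $M$, a correct algorithm thus distinguishes the two cases with advantage at least $0.3$.

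*Step 2: The transcripts are close.* Suppose that $Q\le\epsilon^{-(1-\gamma)q}$. For $M\ge100Q^2$, the uniform samples lie in distinct copies with probability at least $0.99$. Fix such samples and the coins. The algorithm reads only nodes in the union $U$ of the radius-$R$ balls around the samples. We let it see $X_v$ when it reads $s_v$. Since $4R\le\Gamma$, each ball is a tree on which $\delta$ is the tree distance.

Let $K^\pm$ be the covariance matrix of $g^\pm$ on $U$. Applying Lemma 5 to each ball gives positive semidefinite matrices $\Sigma^\pm$, with diagonal entries at most $\eta'=(1+T)^2\eta=\epsilon^{(1-o(1))q}$, such that
$$K^++\Sigma^-=K^-+\Sigma^+=:K^0.$$
Write $P_g$ for the law of the transcript when $X=g+\xi$ for a fixed vector $g$. Let $P^+$, $P^-$ and $P^0$ be the averages of $P_g$ over centered Gaussian $g$ with covariance $K^+$, $K^-$ and $K^0$.

For fixed $g$ and $y$, the chain rule for relative entropy gives
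$$\operatorname{KL}(P_g\,\|\,P_{g+y})=\tfrac12\sum_{v\in U}P_g(v\text{ is read})\,y_v^2.$$
The probabilities on the right do not depend on $y$, and they sum to at most $Q$. Now average over independent $g\sim\mathcal N(0,K^+)$ and $y\sim\mathcal N(0,\Sigma^-)$. By joint convexity, $\operatorname{KL}(P^+\|P^0)\le Q\eta'/2$. In the same way, $\operatorname{KL}(P^-\|P^0)\le Q\eta'/2$.

By Pinsker's inequality, $P^+$ and $P^-$ have total variation distance at most $\sqrt{Q\eta'}=o(1)$. This contradicts Step 1. ∎

**Connectivity.** Our graph is disconnected, whereas [16] assumes connectivity. Theorem 1 also holds under that assumption. Delete from each component an edge $a_ib_i$ that lies on a cycle, and add the edges $b_ia_{i+1}$ cyclically. The result is simple, connected and $d$-regular. Since $(I+L)^{-1}$ is doubly stochastic, $z^*$ changes in $1$-norm by $O(1)$ per component, and so does each measure. As $\Gamma\to\infty$, these changes are $o(n)$, and the algorithm meets a rewired edge with vanishing probability. Both proofs tolerate this loss.

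**Graphs of polynomial size.** The graph $G_0$ is at least doubly exponential in $d/\epsilon$. If we give up the exact constant and hide the graph, much smaller instances suffice. We prove the following in the appendix.

**Theorem 6.** *There are constants $c,C>0$ such that for all even $d\ge C$, $\epsilon\le1/C$ and $Q\ge2$, there is an $n=O(d^{3/2}\ell Q^2)$ with the following property. Suppose that an algorithm makes at most $Q$ queries of all kinds and estimates one of the five measures on all simple $d$-regular graphs with $n$ nodes, connected or not. Then its depth is at least*
$$c\cdot\max\{d\ell^2/\ln Q,\ \sqrt d\,\ell\}.$$

## 3 Matching Algorithms

In this section, we show that the constants in Theorem 1 cannot be improved. We count queries and do not analyze the cost of arithmetic.

**Theorem 7.** *For every $\gamma\in(0,1)$ there is a $C$ such that the following holds for $\epsilon\le1/C$ and $2\le q\le\sqrt d/C$. On graphs whose weighted degrees are at most a known bound $d$, one can*

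*(a) estimate a typical opinion with depth $(1+\gamma)\Phi(q/2)\,d\ell$, and*

*(b) estimate all five measures with depth $(1+\gamma)\frac12\Phi(q)\,d\ell$.*

*Both algorithms run at most $\epsilon^{-(1+\gamma)q}$ random walks in parallel and read one opinion per walk.*

Since $\beta\Phi(\beta)\to\pi/8$, Theorems 1 and 7 give the following.

**Corollary 8.** *Let $\epsilon\to0$, $R/(\sqrt d\,\ell)\to\infty$ and $R/(d\ell)\to0$. The optimal worst-case budget at depth $R$ is $\exp((\frac\pi4+o(1))d\ell^2/R)$ for a typical opinion and $\exp((\frac\pi{16}+o(1))d\ell^2/R)$ for each measure.*

**Filters.** A *filter of length $\tau$ and weight $W$* is a function $a(\lambda)=\mathbf E[Ye^{-t\lambda}]$, where $(t,Y)$ is a random pair with $0\le t\le\tau$ and $|Y|\le W$. When filters are multiplied, their lengths add and their weights multiply. When they are added, their weights add and the length is the maximum. Algorithm 1 returns a value in $[-W,W]$ with mean $(a(L)s)_u$.

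> **Algorithm 1.** Sampling a filter $a$ at a node $u$
> 1. Draw the pair $(t,Y)$ that defines $a$.
> 2. Run the continuous-time walk from $u$ for time $t$, and let $v$ be its endpoint.
> 3. Return $Ys_v$.

Both algorithms are built from one filter of constant accuracy, which we construct in the appendix.

**Lemma 9.** *Let $\alpha\in(0,1/3]$ and let $\ell_0$ be sufficiently large in terms of $\alpha$ only. For $\beta\ge1$, set $\sigma=e^{-(1-\alpha)\ell_0}$ and $K=e^{\beta\ell_0}$. There is a finite sum $r(\lambda)=\sum_jc_je^{-t_j\lambda}$ with $0<t_j\le\Phi(\beta)\ell_0$ such that*
$$r(-1)=1,\qquad\sup_{\lambda\ge0}|r(\lambda)|\le\sigma,\qquad\sum_j|c_j|\le\sigma K.$$

Fix $\alpha=\gamma/10$ and such an $\ell_0$, with $\sigma\le1/2$. Since $r(-1)=1$,
$$h(\lambda):=\frac{1-r(\lambda)}{1+\lambda}=\sum_jc_j\int_0^{t_j}e^{t_j-t}e^{-t\lambda}\,dt$$
is a filter of weight at most $e^{\pi\ell_0/8}\sigma K\le K$. So $h/2$ and $r/\sigma$ both have length $\Phi(\beta)\ell_0$ and weight $K$, and both are bounded by $1$ in absolute value on $[0,\infty)$. For $\lambda\ge0$,
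$$\frac1{1+\lambda}=\sum_{i\ge0}hr^i,\qquad\frac1{(1+\lambda)^2}=\sum_{i\ge0}(i+1)h^2r^i.\tag{5}$$
We keep the first $m=\lceil(1+3\alpha)\ell/\ell_0\rceil$ terms. For small $\epsilon$,
$$\sigma^m\le\epsilon^{1+\alpha}\qquad\text{and}\qquad(m+3)\ell_0\le(1+4\alpha)\ell.\tag{6}$$

**From time to depth.** Let $\rho=\Phi(q/2)$ in case (a) and $\rho=\Phi(q)/2$ in case (b), so that $\rho\ge1/(6q)$. All our filters will have length at most $(1+4\alpha)\rho\ell$. The number of steps of each walk is then dominated by a Poisson variable with mean $(1+4\alpha)\rho d\ell$. We abort and output $0$ if some walk is about to exceed $(1+\gamma)\rho d\ell$ steps.

By a Chernoff bound and $d\ge C^2q^2$, one walk causes an abort with probability at most $\exp(-\alpha^2d\ell/(18q))\le\epsilon^{5q}$. There are at most $\epsilon^{-2q}$ walks, so we abort with probability at most $\epsilon^2/2$. Below we analyze the untruncated walks and add this failure probability.

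### 3.1 Estimating Expressed Opinions $z_u^*$

*Proof of Theorem 7(a).* Take $\beta=q/2$ and
$$a=\sum_{i<m}hr^i=\frac{1-r^m}{1+\lambda}.$$
This filter has length $m\Phi(\beta)\ell_0\le(1+4\alpha)\rho\ell$. Since $\sigma K\ge1$, its weight is at most $mK(\sigma K)^{m-1}$. By (6), this is at most $\epsilon K^m/2$ for small $\epsilon$.

We average $\lceil K^{2m}\rceil\le\epsilon^{-(1+\gamma)q}$ runs of Algorithm 1 and clip the result to $[0,1]$. The average has variance at most $\epsilon^2/4$. Its mean squared bias over all nodes is $\frac1n\|a(L)s-z^*\|_2^2\le\sigma^{2m}\le\epsilon^2/4$. Including aborts, the mean squared error is at most $\epsilon^2$. ∎

### 3.2 Estimating Measures

For quadratic forms we halve the depth by writing $s^\intercal a(L)b(L)s=\langle a(L)s,b(L)s\rangle$. These two vectors are controlled only in $2$-norm, so their inner product may be concentrated on a few nodes. The next lemma, proved in the appendix, shows that this costs only logarithmic factors.

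**Lemma 10.** *Let $a,b$ be filters of length $\tau$ and weight $W\ge2$, with $|a|,|b|\le1$ on $[0,\infty)$. There is an unbiased estimator of $\frac1n\langle a(L)s,b(L)s\rangle$ with variance at most $1$ that uses $O(W^2\log^3W)$ non-adaptive walks of duration at most $\tau$.*

*Proof of Theorem 7(b).* By (1), it suffices to estimate $\bar s,Z_0,Z_1,Z_2$ up to $\pm\epsilon/10$. For the first two, $O(\epsilon^{-2})$ uniform samples succeed with probability $0.9$. For the others, take $\beta=q$ and truncate (5) to $i<m$. This changes $Z_1$ and $Z_2$ by $O(m\sigma^m)=o(\epsilon)$.

For $j\in\{1,2\}$ and $i<m$, write $h^jr^i=2^j\sigma^i\,ab$. Here $a$ and $b$ are each a product of at most $(i+3)/2$ factors of the form $h/2$ or $r/\sigma$. They are bounded by $1$ and have weight $K^{(i+3)/2}$. By (6), their length is at most $(1+4\alpha)\rho\ell$.

We average $\lceil(C_0m^2\sigma^i/\epsilon)^2\rceil$ copies of the estimator from Lemma 10, where $C_0$ is a large absolute constant. After multiplication by its coefficient, which is at most $4m\sigma^i$, each of the $2m$ terms has standard deviation at most $4\epsilon/(C_0m)$. By Chebyshev's inequality, $Z_1$ and $Z_2$ are then accurate enough with probability $0.9$.

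Since $q\ge2$, we have $K\sigma^2\ge1$, and hence $K^i\sigma^{2i}/\epsilon^2\le K^m\sigma^{2m}/\epsilon^2\le K^m$. The number of walks is therefore
$$\sum_{i<m}O\Big((q\ell)^3K^{i+3}\big(1+m^4\sigma^{2i}/\epsilon^2\big)\Big)=O\big((q\ell)^3m^5K^{m+3}\big).$$
By (6), $K^{m+3}\le\epsilon^{-(1+4\alpha)q}$. So the total is at most $\epsilon^{-(1+\gamma)q}$ for small $\epsilon$. ∎

## 4 Conclusion

We determined how much the exploration depth of sublinear-time FJ estimators can be reduced, for large degrees, small errors and budgets $\epsilon^{-q}$ with $2\le q=o(\sqrt d)$. A worst-case opinion needs depth about $d\ln(1/\epsilon)$. Typical opinions and all five measures follow explicit trade-off curves. It remains open to find the exact constants for fixed $d$, for $q$ of order $\sqrt d$, and on graphs of polynomial size.

## References

[1] A. Ahmadinejad, J. Kelner, J. Murtagh, J. Peebles, A. Sidford, S. Vadhan. High-precision estimation of random walks in small space. FOCS 2020.

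[2] A. Andoni, R. Krauthgamer, Y. Pogrow. On solving linear systems in sublinear time. ITCS 2019.

[3] G. Arzhantseva, E. Guentner, J. Špakula. Coarse non-amenability and coarse embeddings. Geom. Funct. Anal., 2012.

[4] H. J. Brown, Y. Grabovsky. On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.

[5] C. Canonne, T. Gur. An adaptivity hierarchy theorem for property testing. CCC 2017.

[6] G. Cui, Z. Wei, M. Yang. Revisiting local push: Faster algorithms and optimal query complexity for PageRank and effective resistance. arXiv:2609.12076.

[7] P. Erdős, H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. Wiss. Z. Univ. Halle, 1963.

[8] W. Feng, Z. Li, P. Peng. Sublinear-time algorithms for diagonally dominant systems and applications to the Friedkin–Johnsen model. arXiv:2509.13112.

[9] N. Friedkin, E. Johnsen. Social influence and opinions. J. Math. Sociol., 1990.

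[10] M. Giles. Multilevel Monte Carlo methods. Acta Numerica, 2015.

[11] O. Goldreich, D. Ron. Property testing in bounded degree graphs. Algorithmica, 2002.

[12] U. Haagerup, T. Steenstrup, R. Szwarc. Schur multipliers and spherical functions on homogeneous trees. Int. J. Math., 2010.

[13] Y. Jin, C. Musco, A. Sidford, A. V. Singh. Moments, random walks, and limits for spectrum approximation. COLT 2023.

[14] J. Łącki, S. Mitrović, K. Onak, P. Sankowski. Walking randomly, massively, and efficiently. STOC 2020.

[15] R.-H. Li, M. Liao, Y. Yang. Classical and quantum spectral density estimation under local graph access. arXiv:2608.22769.

[16] S. Neumann, Y. Dong, P. Peng. Sublinear-time opinion estimation in the Friedkin–Johnsen model. WWW 2024. arXiv:2404.16464.

[17] D. J. Newman. Approximation with Rational Functions. AMS, 1979.

[18] A. Orlitsky, A. T. Suresh, Y. Wu. Optimal prediction of the number of unseen species. PNAS, 2016.

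[19] Y. Polyanskiy, Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

[20] S. Sachdeva, N. Vishnoi. Faster algorithms via approximation theory. Found. Trends Theor. Comput. Sci., 2014.

[21] H. Sun, Y. Sun, X. Zhou, Z. Zhang. Fast computation and optimization for opinion-based quantities of Friedkin–Johnsen model. arXiv:2606.26601.

[22] W. Xu, Q. Bao, Z. Zhang. Fast evaluation for relevant quantities of opinion dynamics. WWW 2021.

## A Omitted Proofs

### A.1 Useful Tools

**Lemma 11.** *The function $\beta\Phi(\beta)$ is nondecreasing, lies in $[1/3,\pi/8]$ and tends to $\pi/8$. For $\beta\ge1$, any $\ell>0$, $T=\Phi(\beta)\ell$ and $N=\beta\ell$,*
$$\min_{t\ge T}\Big(t+\frac{2N}\pi\arcsin\frac Tt\Big)=\ell,$$
*and the minimum is attained at some $t^*\in[\ell/2,\ell]$.*

*Proof.* For $c\in[0,\pi/2]$, the quantity $\beta\sin(c/\beta)$ increases to $c$. Also $\Phi(1)\ge\frac12\sin\frac\pi4>\frac13$. This gives the first claim.

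Write $t=x\ell$. For $x>1$ the expression exceeds $\ell$. For $\Phi(\beta)\le x\le1$, it is at least $\ell$ if and only if $\Phi(\beta)\ge x\sin\frac{\pi(1-x)}{2\beta}$. This holds by definition, with equality at a maximizer. Since $\sin(cy)/y$ decreases on $(0,1]$, replacing $x<1/2$ by $1-x$ does not decrease $x\sin(c(1-x))$. So some maximizer is at least $1/2$. ∎

Given $N,T>0$, set $\theta=\pi^2/(2N)$ and $J=\lceil3N/\theta\rceil$. For $1\le j\le J$, define
$$y_j=(j-\tfrac12)\theta,\qquad t_j=\frac T{\cosh y_j},\qquad b_j(t)=\frac{t-t_j}{t+t_j},\qquad B=\prod_{j=1}^Jb_j.$$
Note that $|B|=1$ on the imaginary axis. On $(t_1,\infty)$, the function $B$ is increasing with values in $(0,1)$.

**Lemma 12.** *As $N\to\infty$, uniformly in $T$ and $t$:*

1. *For $t\ge T$, we have $-\ln B(t)=(1+o(1))\frac{2N}\pi\arcsin\frac Tt$. Moreover, $2\sum_jt_j\le NT$.*
2. *$1/|B'(t_j)|\le2t_je^N$ for all $j$.*
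3. *For $t\in[2Te^{-N},T]$, the product of all but at most two of the $|b_j(t)|$ is at most $e^{-(1-o(1))N}$.*

*Proof.* For $x\in(0,1]$, let $\phi_x(y)=2\operatorname{artanh}(x/\cosh y)$, which decreases in $y>0$. We have $\int_0^\infty\phi_x=\pi\arcsin x$. Indeed, both sides vanish at $x=0$ and have derivative
$$\int_0^\infty\frac{2\cosh y}{\cosh^2y-x^2}\,dy=\frac{\pi}{\sqrt{1-x^2}}.$$
Let $\psi(y)=-\ln\tanh(|y|/2)=\phi_1(y)/2$. Then $\int_0^\infty\psi=\pi^2/4$, and $\phi_x\le2x\psi$ by convexity in $x$.

(1) With $x=T/t$, we have $-\ln B(t)=\sum_j\phi_x(y_j)$. By monotonicity,
$$\Big|\theta\sum_j\phi_x(y_j)-\pi\arcsin x\Big|\le\int_0^\theta\phi_x+\int_{3N}^\infty\phi_x=o(x).$$
This proves the first claim. Multiplying that claim by $t$ and letting $t\to\infty$ gives $2\sum_jt_j=(\frac2\pi+o(1))NT$.

For the other parts, write $t=T/\cosh y$ with $y\ge0$. Then $-\ln|b_i(t)|=\psi(y-y_i)+\psi(y+y_i)$, and the points $\pm y_i$ form a grid of spacing $\theta$.

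(2) We have $2t_j|B'(t_j)|=\prod_{i\ne j}|b_i(t_j)|$. The negative logarithm of this product is at most $\sum_{k\ne0}\psi(k\theta)\le\frac2\theta\cdot\frac{\pi^2}4=N$.

(3) Here $y\le N$, so the grid covers $[y-N,y+N]$. Omitting two factors removes four grid points. The remaining points contribute at least $\frac2\theta\int_{5\theta}^{N}\psi=(1-o(1))N$ to the negative logarithm. ∎

### A.2 Proof of Lemma 2

Use $B$ with $N=\beta\ell$ and $T=\Phi(N/\ell')\,\ell'$. By Lemma 11,
$$(1-\gamma/2)^2\Phi(\beta)\ell\le T\le\pi\ell'/8\qquad\text{and}\qquad\ell'^2/3\le NT\le\ell'^2.$$
Let $t^*$ be the minimizer from that lemma for the parameters $N/\ell'$ and $\ell'$.

Let $w(t)=t^3/(1+t)^4$ and $F_0=Bw$. This rational function vanishes at infinity and has all its poles on the negative axis. By partial fractions, $F_0(t)=\int_0^\infty e^{-t\lambda}v(\lambda)\,d\lambda$ for a real, exponentially decaying function $v$.

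On the imaginary axis, $|B'(iy)|\le2\sum_jt_j/y^2\le\ell^2/y^2$. Hence $F_0$ and $F_0'$ have $L^2$-norm $O(\ell^2)$ on that axis. Cauchy–Schwarz and Plancherel's theorem give
$$\|v\|_1=O(\|v\|_2+\|\lambda v\|_2)=O(\ell^2).$$
Let $c_0=\max\{1,\|v\|_1\}$. Since $\int v=F_0(0)=0$, the positive and negative parts of $v/c_0$ have the same mass, which is at most $1/2$. Adding the same atom to both gives two probability measures with $F=F_0/c_0$.

(1) For $t>0$, we have $|tb_j'(t)|\le1$ and $|t^2b_j''(t)|\le1$. For $i\le2$, we also have $|t^iw^{(i)}(t)|=O(w(t))$ and $w(t)/t^i\le\min\{1,t\}$. The product rule gives
$$|F^{(i)}(t)|=O\big(J^2\,\Pi(t)\min\{1,t\}\big).$$
Here $\Pi(t)\le1$ is the largest product of all but at most two of the $|b_j(t)|$. Since $J=O(N^2)$ and $T\le N$, this bound is at most $e^{-(1-o(1))N}$ on $[0,T]$. This is immediate for $t\le2Te^{-N}$, and it follows from Lemma 12(3) otherwise.

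(2) For $t\ge T$, we have $0\le F(t)\le B(t)$. By Lemma 12(1), $-\ln B(t)\ge(\frac2\pi-o(1))NT/t\ge\ell'^2/(5t)$.

(3) For $t\in[t^*,t^*+1]$, Lemmas 11 and 12(1) give $B(t)\ge B(t^*)=\exp(-(1+o(1))(\ell'-t^*))$. Finally, $w(t)/c_0=\Omega(\ell^{-3})$. ∎

### A.3 Proof of Lemma 3

Let $H$ be a finite simple $d$-regular graph of girth greater than $\Gamma$. Such a graph exists for all $d$ and $\Gamma$ [7]. The nodes of $G_0$ are the pairs $(a,x)\in V(H)\times\mathbb Z_2^{E(H)}$. For each edge $ab$ of $H$, join $(a,x)$ to $(b,x+\mathbb 1_{ab})$. This graph covers $H$, so it is simple and $d$-regular, with girth greater than $\Gamma$. Let $\delta$ be the Hamming distance between second coordinates.

(1) A non-backtracking walk of length $k\le\Gamma$ in $G_0$ projects to $k$ distinct edges of $H$. So its endpoints have $\delta=k$.

(2) The kernel $e^{-x\delta}$ is a product of positive semidefinite kernels, one for each edge of $H$.

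(3) Let $p^{(j)}_k$ be the mass that a row of $(I+L)^{-j}$ gives to distance $k$ on the infinite $d$-regular tree. By (2), a row is the endpoint law of a walk with $jd$ steps in expectation. Lift the walk on $G_0$ to the tree. If it has at most $\Gamma$ steps, then $\delta$ equals the distance between the lifted endpoints. By Markov's inequality, the two laws are within $4d/\Gamma\le\epsilon$ in $1$-norm.

On the tree, the strong Markov property gives $((xI+L)^{-1})_{uv}=c(x)\zeta(x)^{\operatorname{dist}(u,v)}$ for $x>0$. Here $c(x)$ is the diagonal entry, which decreases in $x$ and satisfies $c(1)\ge1/(d+1)$. The number $\zeta(x)\in(0,1)$ is the Laplace transform of the hitting time of a fixed neighbor. Conditioning on the first step gives
$$(x+d)\zeta=1+(d-1)\zeta^2.$$
For $\varrho=(d-1)\zeta(1)$, this reads $(1-\varrho)(d-\varrho)=1$. Hence $1>\varrho\ge1-\frac1{d-1}\ge e^{-1/(d-2)}$. There are at least $(d-1)^k$ nodes at distance $k$, so $p_k^{(1)}\ge\varrho^k/(d+1)$.

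Differentiating the equation at $x=1$ gives $-\zeta'/\zeta=1/(d+1-2\varrho)\ge1/(d+1)$. Since $(xI+L)^{-2}=-\frac{\partial}{\partial x}(xI+L)^{-1}$ and $c'\le0$, we obtain $p_k^{(2)}\ge kp_k^{(1)}/(d+1)$. ∎

### A.4 Proof of Lemma 5

For a matrix $A$, let $\|A\|_{\gamma_2}$ be the minimum of $\max_u\|x_u\|\cdot\max_v\|y_v\|$ over all factorizations $A_{uv}=\langle x_u,y_v\rangle$. This is a norm, and for a rank-one matrix it equals the largest absolute entry.

For a sequence $\chi$, write $\nabla\chi(k)=\chi(k+1)-\chi(k)$. For $0\le a,b\le R'\le R$,
$$\chi(a+b)=\chi(b)+\sum_{0\le i<R'}\mathbb 1_{i<a}\,\nabla\chi(i+b).$$
Each term has rank at most one. So the matrix $(\chi(a+b))_{a,b}$ has norm at most $\max|\chi|+R\max|\nabla\chi|$.

Now let $f(k)=F(k/d)$ for $k\le2R$, and $\chi(k)=f(k)-f(k+2)$ for $k\le2R-2$. Then
$$|f|\le\eta,\qquad|\nabla f|\le\eta/d,\qquad|\chi|\le2\eta/d,\qquad|\nabla\chi|\le2\eta/d^2.$$
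If $u$ and $v$ have depths $a$ and $b$, telescoping gives
$$f(\operatorname{dist}(u,v))=f(a+b)+\sum_{j=1}^R\mathbb 1[u,v\text{ share an ancestor at depth }j]\;\chi\big((a-j)+(b-j)\big),$$
where a node counts as its own ancestor. The indicator does not increase the norm. To see this, tensor each node's vector with the unit vector of its depth-$j$ ancestor, or with $0$ if it has none. The whole matrix therefore has norm at most
$$\eta(1+R/d)(1+2R/d)\le(1+T)^2\eta.$$

Choose a factorization with $\|x_u\|^2,\|y_u\|^2\le(1+T)^2\eta$. Since the matrix is symmetric, it equals the Gram matrix of the vectors $(x_u+y_u)/2$ minus that of the vectors $(x_u-y_u)/2$. ∎

### A.5 Proof of Theorem 6

Let $a=\lceil\sqrt d\rceil$ and $b=2ka$, where $k=\Theta(\ell)$ is chosen below. The base graph has nodes $\mathbb Z_{4b}\times[d/2]$. We call the first coordinate the *position* and join all pairs of nodes at adjacent positions. In a random lift, each node is replaced by $M$ copies and each edge by a uniformly random perfect matching. We take two independent lifts, with random node labels and randomly ordered adjacency lists. Let $M$ be a large constant times $Q^2$, so that $n=4bdM=O(d^{3/2}\ell Q^2)$.

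Let $A_1$ and $A_2$ be the arcs of positions at distance less than $b/2$ from $0$ and from $2b$, respectively. Call $b$ and $3b$ the *midpoints*. Give the two lifts the signs $\chi=+1$ and $\chi=-1$. For a hidden bit $\tau\in\{\pm1\}$, set
$$s=\tfrac12+\tfrac\chi2(\mathbb 1_{A_1}+\tau\mathbb 1_{A_2}).$$

*Step 1: The measures differ.* Neither $\bar s$ nor $Z_0$ depends on $\tau$. The position of the continuous-time walk is a simple random walk of rate $d$ on $\mathbb Z_{4b}$. Let $P(t)$ be the probability that this walk, from a uniform start, is in $A_1$ at time $0$ and in $A_2$ at time $t$. By (1) and (2), changing $\tau$ changes a measure by $n\,|\int_0^\infty f(t)e^{-t}P(t)\,dt|$, where $f(t)$ is one of $1$, $t$, $t-1$ and $t-2$.

For $t\in[4k,4k+1]$, split $[0,t]$ into $4k$ equal intervals. Suppose that the walk starts an interval within $a/2$ of $ia$. By the central limit theorem, for large $d$ it ends the interval within $a/2$ of $(i+1)a$ with probability $\Omega(1)$. It starts within $a/2$ of $0$ with probability $\Omega(1/k)$. Hence $e^{-t}P(t)\ge e^{-C_1k}$ for these $t$, where $C_1$ is an absolute constant.

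For $t\le3$, a Chernoff bound with parameter $C_1/\sqrt d\le1$ gives $P(t)\le2e^{3C_1^2-2C_1k}$. We have $|f|\le3$ on $[0,3]$ and $f\ge1$ on $[3,\infty)$. So the integral is at least $\frac12e^{-C_1k}$ for large $k$. With $k=\lfloor\ell/(2C_1)\rfloor$, this is at least $\sqrt\epsilon/2>2\epsilon$. A correct algorithm thus determines $\tau$ with probability $2/3$.

*Step 2: Reduction to trees.* Expose the matchings only when they are queried. A new edge leads to a uniform node among at least $M-Q$ candidates, of which at most $Q$ have been seen. A uniform sample hits a seen node with probability at most $Q/n$. Up to an event of probability $O(Q^2/M)$, we may therefore use the following process instead. Each sample starts an independent infinite $d$-regular tree that covers the base graph. This tree has a uniform sign, a uniform base node at its root, and independently ordered adjacency lists.

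*Step 3: The bit is hidden.* Call a node *shaded* if one of its proper ancestors is at a midpoint. Modify the oracle so that it answers $1/2$ at all shaded nodes. The unshaded nodes of one tree meet at most one of the two arcs, and the sign of the tree is uniform. So the law of the modified run does not depend on $\tau$.

The two runs agree unless the modified run reaches a shaded node in $A_1\cup A_2$. Condition on the coins, the signs, the labeled trees with their adjacency orders, and the base nodes of all unshaded nodes. This determines the modified run. Consider a shaded node that it reaches. The path to this node from its first midpoint ancestor is still a uniform non-backtracking walk in the base graph, with at most $R$ steps.

The position increments $x_i=\pm1$ of this walk satisfy $\mathbf E[x_{i+1}\mid x_1,\dots,x_i]=x_i/(d-1)$. Thus $x_1+\dots+x_i+x_i/(d-2)$ is a martingale with increments at most $2$ in absolute value. Reaching an arc requires a displacement greater than $b/2$. This is impossible if $R\le b/2$, and by Azuma's inequality it has probability at most $2e^{-\Omega(b^2/R)}$ in general.

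A union bound over the at most $Q$ reached nodes shows that a correct algorithm has $R>b/2$ and $R=\Omega(b^2/\ln Q)$. Since $b=\Theta(\sqrt d\,\ell)$, the theorem follows. ∎

### A.6 Proof of Lemma 9

Use $B$ with $N=\beta\ell_0$ and $T=\Phi(\beta)\ell_0$. In this proof, $o(1)$ refers to $\ell_0\to\infty$, uniformly in $\beta$. Define
$$r_0(\lambda)=\sum_j\frac{e^{-t_j\lambda}}{(1+t_j)^2B'(t_j)}.$$
This is the sum of the residues of $e^{-t\lambda}/((1+t)^2B(t))$ in the right half-plane. For $\lambda\ge0$, moving the contour to the imaginary axis gives $|r_0(\lambda)|\le\frac1{2\pi}\int_{\mathbb R}\frac{dy}{1+y^2}=\frac12$. By Lemma 12, the absolute coefficients of $r_0$ sum to at most $NTe^N\le\ell_0^2K$.

We show that $r_0(-1)\ge e^{(1-o(1))\ell_0}$. Then $r_0(-1)\ge\ell_0^2/\sigma$ for large $\ell_0$, and $r=r_0/r_0(-1)$ has the required properties.

*Step 1: A positive series.* Expand $1/B(t)=\sum_{k\ge0}a_kt^{-k}$ for $|t|>t_1$, and integrate $e^t/((1+t)^2B(t))$ over a large circle. The residue at $-1$ has modulus at most $1$ by Cauchy's estimate, because $|e^t/B(t)|\le1$ in the left half-plane. The integral $\frac1{2\pi i}\oint e^tt^{-k}(1+t)^{-2}dt$ is a divided difference of $\exp$ at $k+2$ points of $[-1,0]$, so it is at least $e^{-1}/(k+1)!$.

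The sequence $(a_k)$ is the convolution, over all $j$, of the sequences $(1,t_j)$ and $(1,t_j,t_j^2,\dots)$. It is therefore positive and log-concave. In particular,
$$r_0(-1)\ge e^{-1}\max_k\frac{a_k}{(k+1)!}-1.$$

*Step 2: A large term.* Let $k$ maximize $a_k/k!$, and set $x=\max\{k,a_{k+1}/a_k\}\in[k,k+1]$. Then $a_{k+1}/a_k\le x$, and $x\le a_k/a_{k-1}$ if $k\ge1$. By log-concavity, $a_ix^{-i}$ is largest at $i=k$. For $t=x+1$, we get
$$\sum_ia_it^{-i}\le a_kx^{-k}\sum_i(x/t)^i=t\,a_kx^{-k}.$$
The series converges and $a_i\ge t_1^i$, so $t>t_1$ and the series equals $1/B(t)$. By Stirling's bound, $x^k/k!\ge k^k/k!\ge e^{k-1}/(k+1)$. Since $t-2\le k\le t-1$, it follows that
$$\frac{a_k}{(k+1)!}\ge\frac{e^{t-3}}{t^3B(t)}\ge\frac{e^{y-3}}{y^3},\qquad\text{where } y=t-\ln B(t)\ge t.$$
If $t\ge T$, Lemmas 11 and 12(1) give $y\ge(1-o(1))\ell_0$. If $t<T$, then $y\ge-\ln B(T)=(1+o(1))N\ge(1-o(1))\ell_0$. In both cases $r_0(-1)\ge e^{(1-o(1))\ell_0}$. ∎

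### A.7 Proof of Lemma 10

We sort the nodes by the size of their entries. Nodes with large entries are rare, but few walks are needed to recognize them.

Round $W$ up to $2^\Lambda$ with $\Lambda\in\mathbb N$. Let $a_u=(a(L)s)_u$, $b_u=(b(L)s)_u$ and $c_u=\max\{|a_u|,|b_u|\}\le W$. For a uniform node $u$, we have $\mathbf E[c_u^2]\le2$.

For $0\le j\le\Lambda$, a *level-$j$ reading* at $u$ is a pair of estimates of $a_u$ and $b_u$. Each is the average of $n_j=64\Lambda\,4^{\Lambda-j}$ fresh runs of Algorithm 1 and has variance at most $4^j$. By Hoeffding's inequality, both have error at most $2^{j-1}$, except with probability $4e^{-8\Lambda}\le W^{-4}$. For $j\ge1$, *test $j$* takes a level-$j$ reading and fires if one of its entries exceeds $2^j$ in absolute value. Test $0$ always fires.

Define $Y_j$ as follows. Sample $u$ uniformly, run tests $j,\dots,\Lambda$, and take one more level-$j$ reading $(\hat a,\hat b)$. Let $Y_j=\hat a\hat b$ if test $j$ fires and no higher test does, and let $Y_j=0$ otherwise. This uses $O(n_j)$ non-adaptive walks. For each $u$, the probabilities of these events sum to $1$ over $j$. Hence $\sum_j\mathbf E[Y_j]=\mathbf E[a_ub_u]$.

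Given $u$, we have $\mathbf E[(\hat a\hat b)^2]\le(c_u^2+4^j)^2\le4W^4$. If $c_u>2^{j+2}$, or if $j\ge1$ and $c_u\le2^{j-1}$, then the event in the definition of $Y_j$ has probability at most $W^{-4}$. By Markov's inequality, the remaining nodes form a fraction at most $8\cdot4^{-j}$. Therefore
$$\mathbf E[Y_j^2]\le4+8\cdot4^{-j}(17\cdot4^j)^2=O(4^j).$$
For each $j$, we average $O(\Lambda4^j)$ independent copies of $Y_j$, so that the average has variance at most $1/(\Lambda+1)$. The sum of these averages is unbiased and has variance at most $1$. It uses $\sum_jO(\Lambda4^jn_j)=O(\Lambda^3W^2)$ walks. ∎
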